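# How Many Runoffs Does Moderation Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a one-dimensional Euclidean electorate, instant runoff voting (IRV) has *exclusion zones*: intervals that must contain the winner whenever they contain a candidate. Plurality voting offers no such protection to moderates. But IRV uses $k-1$ rounds for $k$ candidates, and plurality uses one. We ask how many rounds the protection requires, among runoff systems that fix in advance how many candidates survive each round. For uniform voters, we find the exclusion zones of every such system exactly. Keeping IRV's zone $[1/6,5/6]$ takes $\log_3 k+O(1)$ rounds. For $k\ge 3$, a system has the same zones as IRV under every positive voter density if and only if no round with three or more candidates eliminates more than a third of them. With uniform voters and independent uniform candidates, the dependence on $k$ disappears: for any $k\ge\log_3(1/\delta)$, holding the probability of a winner outside $[1/6,5/6]$ to $\delta$ takes $\Theta(\log\log(1/\delta))$ rounds. We prove the lower bound by cutting the political spectrum into blocks and reordering them so that only extremists survive.

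## 1 Introduction

Many elections narrow the field in stages. French presidential elections keep the top two candidates for a second round. Alaska keeps the top four from a plurality primary and chooses among them by instant runoff voting (IRV), following a proposal of Gehl and Porter [5]. IRV itself repeatedly removes the single candidate with the fewest first-place votes, while plurality voting removes all but one candidate at once. These systems all count first-place votes and discard the weakest candidates. They differ in how fast they do so.

Tomlinson, Ugander, and Kleinberg [12] showed that the slowest and fastest of these systems treat moderates very differently. Suppose voters are uniform on $[0,1]$ and prefer nearer candidates. If any candidate lies in $[1/6,5/6]$, so does the IRV winner. They call such an interval an *exclusion zone*, and its existence a *combinatorial* moderating effect. It implies a *probabilistic* moderating effect: with $k$ random candidates, the winner lies in a fixed closed subinterval of $(0,1)$ with probability tending to 1. Plurality has neither effect.

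Later work has studied exclusion zones in higher dimensions and on graphs [1, 13], and has examined IRV's moderation using survey data [8]. For other runoff systems, there is theoretical and empirical evidence that a second round reduces the influence of extremists [2], and there are simulations of sequential elimination [10]. Brams and Kilgour [3] consider how many contenders a runoff should admit. To our knowledge, no one has asked how the guarantees of [12] depend on the number of rounds. The number matters whenever a round is an actual ballot, as in a primary or a party convention.

**Measuring moderation in rounds.** We describe a runoff system by its *schedule* $k=n_0>n_1>\dots>n_r=1$, where round $i$ keeps the $n_i$ candidates with the most first-place votes. Our first result is a formula for the exclusion zones of every schedule with uniform voters. A top-two runoff has no zone other than $[0,1]$ once four candidates run. A top-four primary followed by IRV keeps the zone $[1/6,5/6]$ only up to seven candidates. On the other hand, the six rounds
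$$100\to36\to13\to6\to3\to2\to1$$
give exactly the same zones as the 99 rounds of IRV. In general, $\log_3k+O(1)$ rounds are necessary and sufficient.

Our second result concerns independent uniform candidates, again with uniform voters. Here a probabilistic moderating effect is attainable precisely when the number of rounds tends to infinity, however slowly. For large $k$, the least probability of an extreme winner is doubly exponentially small in the number of rounds. The lower bound is the hardest result in the paper. After a few rounds the survivors are dependent in a complicated way, and we must rule out every schedule that might exploit this dependence. We do so without finding the distribution of the survivors.

Our third result gives a rule for a designer who does not know the electorate. With at least three candidates and a positive voter density, no schedule has a zone that IRV lacks. A schedule keeps all of IRV's zones, for every such density, exactly when each round with three or more candidates drops at most a third of them. For a known continuous density, the best asymptotic rate of elimination depends only on the fraction of voters outside the zone.

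Throughout, voters are sincere and candidates do not move. Schedules may depend on $k$ but not on the vote totals. We ask that a schedule preserve IRV's guarantee about where the winner lies, and it need not elect the same candidate.

## 2 Uniform voters

We begin with the model. Voters form a continuum on $[0,1]$ with distribution function $F$ and a density $f$ that is positive on $(0,1)$. Candidates occupy distinct points of $[0,1]$. The *vote share* $v(x,S)$ of a candidate $x$ in a set $S$ is the mass of voters closer to $x$ than to any other member of $S$. We write $v(x)$ when $S$ is clear. A *cut* $n\to m$ keeps the $m$ candidates with the largest shares among $n$. A schedule is a sequence of cuts, with shares recomputed after each.

An interval $Z=[a,b]\subseteq[0,1]$ with $a<b$ is an *exclusion zone* of a schedule if the winner lies in $Z$ whenever one of the $k$ candidates does, however ties are broken. It is an exclusion zone of IRV if this holds for the schedule $k\to k-1\to\dots\to1$ for every $k$. Given $Z$, we call candidates inside it *moderates* and the rest *extremists*.

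A cut is *safe* if it never eliminates all the moderates present. A *squeeze* for the cut $n\to m$ is a set of $n$ candidates, at least one in the interior of $Z$, in which $m$ extremists each have a strictly larger share than every moderate. The following lemma, valid for every positive density, lets us study cuts one at a time. Its proof uses vote splitting among clones, in the sense of Tideman [11].

**Lemma 1.** *If every cut of a schedule is safe, then $Z$ is an exclusion zone of the schedule. If some cut has a squeeze, then it is not.*

*Proof.* The first claim is immediate. For the second, we must show that the earlier rounds can lead to a squeeze.

Squeezes form an open set of configurations. Configurations with pairwise distinct shares form an open dense set. Indeed, a tie between $x<y$ is broken by slightly moving the left neighbor of $x$ or the right neighbor of $y$, or by moving $x$ if neither exists.

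Let $U$ be a nonempty open set of $m$-candidate configurations, and let $n>m$. Choose $S\in U$ with distinct shares. Replace its weakest candidate $x$ by $n-m+1$ clones very close to $x$, and perturb the result to remove ties. The clones have total share close to $v(x,S)$, so each is weaker than all $m-1$ other candidates. The cut $n\to m$ therefore keeps those candidates and one clone, producing a member of $U$. The same holds for all nearby configurations.

Applying this backward through the schedule gives $k$ candidates whose election reaches a squeeze. They include a moderate, and an extremist wins. ∎

**The exclusion zones of a schedule.** For the rest of this section, voters are uniform. A cut fails when the moderates divide the middle of the interval more finely than the extremists divide the ends. The tipping point for a cut $n\to m$ that removes at least two candidates is
$$c(n,m)=\frac{\lceil m/2\rceil-1}{2\lceil m/2\rceil+2\lfloor (n-m)/2\rfloor}.$$

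**Theorem 1.** *(Combinatorial moderation for uniform voters.) Let $k\ge3$ and $0<c<1/2$. With uniform voters, $[c,1-c]$ is an exclusion zone of a schedule if and only if $c\le1/6$ and $c\le c(n,m)$ for each of its cuts $n\to m$ with $n-m\ge2$.*

*Proof.* For a cut $n\to m$, write $h=\lceil m/2\rceil$ and $j=\lfloor(n-m)/2\rfloor$.

Suppose the conditions hold. A lone moderate has share greater than $(1-2c)/2\ge1/3$ if there are extremists on both sides, and has a majority otherwise. Thus cuts removing one candidate are safe, as in [12].

Consider any other cut. We have $h\ge2$, since $0<c\le c(n,m)$. Suppose the cut eliminates all the moderates $y_1<\dots<y_t$, where $1\le t\le 2j+1$, and let $M$ be their largest share. By symmetry, assume at least $h$ survivors lie on the left. The leftmost $h-1$ of them draw all their votes from $[0,y_0]$, where $y_0<c$ is the left neighbor of $y_1$. Hence
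$$(h-1)M<c.$$
If $y_t$ has a right neighbor $y_{t+1}$, then $y_{i+1}-y_{i-1}\le2M$ for $1\le i\le t$. At most $j+1$ of these intervals cover $[y_0,y_{t+1}]$. If $y_t$ has no right neighbor, then $1-y_0=(y_1-y_0)/2+\sum_iv(y_i)\le(t+1)M$. In both cases,
$$1-2c<2(j+1)M<\frac{2(j+1)c}{h-1}.$$
This rearranges to $c>c(n,m)$, a contradiction. So every cut is safe.

For the converse, we construct squeezes. If $c>1/6$, take the cut with $m\le2<n$. Extremists at $z\in(1/6,c)$ and $1-z$, together with $n-2$ moderates very close to $1/2$, form a squeeze.

Now suppose $n-m\ge2$ and $c>c(n,m)$. If $m=1$, we use a construction recorded in [12]: place one candidate just below $c$, one just below $1-c$, and the rest just above $1-c$. The first has share close to $1/2$, and the only moderate has share close to $1/2-c$.

If $m\ge2$, take $z\in(c(n,m),c)$ and set $M=(1-2z)/(2j+2)$, with $z$ close enough to $c$ that $z+2M>c$. The inequality $z>c(n,m)$ says that $z>(h-1)M$. Choose $\eta>0$ with $z>(h-1)(M+\eta)+\eta$. Starting at $z$ and moving left, place $h$ extremists with gaps alternating $2\eta,2M,2\eta,\dots$. They fit inside $(0,z]$. Place their mirror images on the right, and place moderates at $z+2iM\pm\epsilon$ for $1\le i\le j$.

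As $\epsilon\to0$, every moderate's share tends to $M$, and every extremist's share tends to at least $M+\eta$. If $m$ is odd, delete the rightmost extremist. If $n-m$ is odd, add a moderate at $z+2M$. For small $\epsilon$, the result is a squeeze. ∎

We will see in Section 3 that uniform voters admit no asymmetric zones, so this description is complete. For a top-two runoff with $k\ge4$, the formula gives $c(k,2)=0$. For a top-four primary followed by IRV with $k\ge6$, the smallest zone has $c=1/(2\lfloor k/2\rfloor)$. We can also read off the fastest schedules that match IRV.

**Corollary 1.** *(Rounds needed for combinatorial moderation.) Let voters be uniform, $k\ge3$, and $r\ge2$. Some schedule with at most $r$ rounds has exclusion zone $[1/6,5/6]$ if and only if*
$$k\le K_r:=\frac{5\cdot3^{r-2}+8-(-1)^r}{4}.$$

*Proof.* Since $c(n,m)=0$ for $m\le2$, the schedule must end with $3\to2\to1$. For $m\ge3$, Theorem 1 permits the cut $n\to m$ exactly when $n\le3m-3$ for odd $m$, or $n\le3m-5$ for even $m$. This bound increases with $m$, and iterating it from $K_2=3$ gives the formula. ∎

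| Rounds $r$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Largest field $K_r$ | 3 | 6 | 13 | 36 | 103 | 306 |

### 2.1 Random candidates

Squeezes are carefully arranged, so fewer rounds might suffice for typical candidates. In this subsection, the $k$ candidates are independent and uniform on $[0,1]$, voters remain uniform, and $W$ is the winner's position. We first observe that a primary with a fixed number of survivors behaves like a lottery. The case $m=1$ is Theorem 3 of [12]. The general case follows from standard extreme value theory (see Appendix A.1).

**Proposition 1.** *Fix $m$. As $k\to\infty$, the positions of the $m$ candidates with the largest shares converge in distribution to $m$ independent uniform points.*

Thus the probability that $W\notin[1/6,5/6]$ tends to $1/9$ for a top-two runoff, and to $1/81$ for a top-four primary followed by IRV. This suggests a general design: cut the field to $K_{r-1}$ candidates at once, and then use only safe cuts.

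**Theorem 2.** *(Probabilistic moderation in few rounds.) Let voters and candidates be uniform. For all $k,r\ge3$, some schedule with at most $r$ rounds satisfies*
$$\Pr\big(W\notin[1/6,5/6]\big)\le\max\big\{3^{-k},\;5e^{-K_{r-1}/72}\big\}.$$

*Proof.* Let $m=K_{r-1}$. If $k\le m$, Corollary 1 gives a schedule that fails only when every candidate is an extremist. Otherwise, start with the cut $k\to m$ and then apply Corollary 1. It suffices to show that the top $m$ candidates are all extremists with probability at most $5e^{-m/72}$. We may assume $k\ge12$, since the bound is otherwise trivial.

Order the candidates as $x_1<\dots<x_k$, and call an index $i$ *outer* if $\min(i,k+1-i)<k/4$. By Hoeffding's inequality, every extremist has an outer index except with probability $2e^{-k/72}$.

Split $\{2,\dots,k-1\}$ by parity. Each class has at least $(k-3)/2$ indices, of which fewer than $k/4$ are outer. So at most two thirds of each class is outer. The share of $x_i$ is the average of its two adjacent gaps. These pairs of gaps are disjoint within a class, and uniform spacings are exchangeable. The ranking of a class by share is therefore uniformly random.

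If the top $m$ candidates all have outer indices, then so do the top $\lceil m/2\rceil-1$ members of one class. This has probability at most $2(2/3)^{m/2-1}\le3e^{-m/72}$. Adding the two bounds completes the proof. ∎

Since $K_r$ grows like $3^r$, the second term is doubly exponentially small in $r$. One might hope to do much better by using early rounds to spread the survivors evenly, so that later cuts could be deeper. The next theorem shows that no schedule improves on the doubly exponential form.

**Theorem 3.** *(Limits on probabilistic moderation.) Let voters and candidates be uniform. For every $c\in(0,1/2)$ there is a constant $C$ such that, for every $k\ge2$ and every schedule with $r$ rounds,*
$$\Pr\big(W\notin[c,1-c]\big)\ge\exp(-C^r).$$

The proof is in Appendix A, and we outline it here. Cut $[0,1]$ into $B$ equal blocks, with $B$ at most exponential in $r$. Reordering the blocks preserves the distribution of the candidates. So it is enough to show that, with probability at least $1/2$, *one* of the $B!$ orderings elects an extremist. This use of symmetry is in the spirit of the circle-cutting argument for plurality in [12].

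If $k$ is large, some round must leave far fewer than $B$ survivors. We would like to move their blocks to one end of the interval. The difficulty is that moving blocks changes the share needed to survive each round, which can create new survivors elsewhere. We show that these cutoffs are controlled by a few sums over pairs of adjacent blocks. We then find an ordering that nearly preserves these sums while placing every adjacent pair that could hold a survivor near one end.

Theorems 2 and 3 together give the following. The condition on $k$ is unavoidable, since all candidates are extremists with probability $3^{-k}$.

**Corollary 2.** *(Rounds needed for probabilistic moderation.) Let voters and candidates be uniform. As $\delta\to0$, the least number of rounds that achieves $\Pr(W\notin[1/6,5/6])\le\delta$ is $\Theta(\log\log(1/\delta))$, uniformly over $k\ge\log_3(1/\delta)$. Moreover, some family of schedules with at most $r(k)$ rounds has a probabilistic moderating effect if and only if $r(k)\to\infty$.*

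## 3 Non-uniform voters

We now return to arbitrary candidate positions and allow any positive voter density, symmetric or not. First, removing several candidates at once never creates a new exclusion zone.

**Proposition 2.** *For any positive voter density, every exclusion zone of a schedule with $k\ge3$ is an exclusion zone of IRV.*

*Proof.* Suppose $Z$ is not a zone of IRV. Then some set of at least two candidates has a lone moderate $x$ in last place, possibly tied. Deleting everyone except $x$ and its neighbors preserves this. Move the neighbors slightly toward $Z$, so that $x$ is strictly last. If necessary, move $x$ slightly into the interior of $Z$.

If $x$ has two neighbors, replacing it by $n-2$ clones gives a squeeze for the schedule's cut $n\to m$ with $m\le2<n$. If it has one neighbor, replacing it by $n-1$ clones gives a squeeze for the final cut $n\to1$. Lemma 1 completes the proof. ∎

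With uniform voters, the candidate nearer $1/2$ wins a two-candidate election, so every zone of IRV is symmetric about $1/2$. By Proposition 2, the same holds for schedules.

Uniform voters allow almost two thirds of a large field to be dropped in each round. If the electorate is unknown, the right fraction is exactly one third. The reason is that a zone of IRV has at most a quarter of the voters on each side of it, while moderates flanked by extremists always hold more than a quarter of the vote.

**Theorem 4.** *(The one-third rule.) Let $k\ge3$. A schedule has the same exclusion zones as IRV for every positive voter density if and only if each of its cuts $n\to m$ with $n\ge3$ satisfies $n-m\le n/3$.*

*Proof.* Write $d=n-m$, so the condition is $m\ge2d$. Suppose it holds, and let $Z=[a,b]$ be a zone of IRV. By Proposition 2 and Lemma 1, it suffices to show that each cut is safe. This is clear for $2\to1$.

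Suppose a cut with $m\ge2d$ eliminates all the moderates. Let $M$ be their largest share and $\mu\le dM$ their total share. Let $L$ and $R$ be the total shares of the left and right extremists. Form a smaller election from one moderate $x$ and the nearest extremist on each side. In it, $x$ has share at most $\mu$, and the extremists have shares at least $L$ and $R$. Yet $x$ wins under IRV however ties are broken.

If there are extremists on only one side, this gives $\mu>1/2$. That is impossible, since the survivors of the cut hold at least $mM\ge\mu$.

So there are extremists on both sides. A lone moderate in a three-candidate election must strictly beat the last-placed candidate, and must hold a majority after that candidate's votes transfer. Its share therefore exceeds $1/4$. It follows that
$$\mu>\min(L,R)\qquad\text{and}\qquad\mu>1/4.$$
Applying the same observation to $\{a-\epsilon,a,b+\epsilon\}$ and letting $\epsilon\to0$ gives $F(\frac{a+b}2)-F(a)\ge1/4$. Since $b$ beats $a-\epsilon$ head to head, we also have $F(\frac{a+b}{2})\le1/2$. Thus $F(a)\le1/4$, and likewise $1-F(b)\le1/4$.

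If $u$ candidates survive on the left, all but the rightmost draw their votes from $[0,a]$. Hence $(u-1)M\le1/4<dM$, so $u\le d$. The same holds on the right. Since $m\ge2d$, exactly $d$ survive on each side. Then $L,R\ge dM\ge\mu$, a contradiction.

Conversely, suppose some cut has $n\ge3$ and $m\le2d-1$, which forces $d\ge2$. Rescale the interval to $[-3,3]$ and let $Z=[-1,1]$. Choose $\epsilon>0$ such that
$$\frac{1/4-\epsilon}{d-1}>\frac{1/4+\epsilon}{d}.$$
Form four groups of voters, each uniform on an interval of length $0.02$. The groups centered at $\pm0.4$ have mass $1/4+\epsilon$ each, and those centered at $\pm2$ have mass $1/4-\epsilon$ each.

A lone moderate $x\ge0$ receives all the voters in $[0,1/2]$. It therefore beats every extremist on its right, and has a majority or tie for one if there are none. Mix in a small uniform density to make $f$ positive. The first comparison is preserved, and the majority becomes strict because the voters of $x$ then include an interval to the left of $0$. By symmetry, $Z$ is a zone of IRV.

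Now let $d$ moderates divide the group at $-0.4$ equally. Place an extremist at $1.1$, where it takes the group at $0.4$. If $m=1$, this extremist has about half the vote and each moderate has at most about $3/8$. If $m\ge2$, distribute the other $m-1$ extremists over the outer groups, with at least one on the left and at most $d-1$ in each, dividing each occupied group equally. By the choice of $\epsilon$, every extremist beats every moderate when the added uniform density is small enough. In both cases we have a squeeze. ∎

In particular, one schedule with $\log_{3/2}k+O(1)$ rounds inherits every exclusion zone of IRV for every positive density. For a known electorate the optimal rate has a simple description: the fraction of candidates kept should be about the fraction of voters outside the zone. The proof is in Appendix A.4.

**Theorem 5.** *(Rounds needed for a known electorate.) Let $f$ be continuous and positive on $(0,1)$. Let $Z\subset(0,1)$ be an exclusion zone of IRV, and let $p$ be the mass of voters outside $Z$. As $k\to\infty$, the least number of rounds in a schedule with exclusion zone $Z$ is*
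$$(1+o(1))\,\frac{\log k}{\log(1/p)}.$$

## 4 Discussion

On a line, IRV's exclusion zones do not depend on eliminating candidates one at a time. They survive in every electorate with positive density if each round before the final pair drops at most a third of the field. With uniform voters, logarithmically many rounds are also necessary for a worst-case guarantee. With uniform random candidates as well, the number of rounds needed depends only on the tolerated probability of failure, and it grows very slowly as that probability falls.

Three questions remain. First, the constants in Corollary 2 do not match. Theorem 2 uses $\log_3\log(1/\delta)+O(1)$ rounds, while our constant $C$ in Theorem 3 is very large. Is 3 the correct base? Second, our lower bounds do not cover rules that choose the number of survivors after seeing the vote totals, such as the rule of Brams and Kilgour [3]. Can such rules guarantee an exclusion zone in $o(\log k)$ rounds? Third, Theorem 3 relies on uniform voters, since translating a block must preserve the shares inside it. Extending it to other electorates would need a substitute for this symmetry.

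## A Additional proofs

### A.1 Proof of Proposition 1

We use the following case of the Poisson convergence theorem for stationary sequences [7, Section 5.7]. Let $(\xi_i)$ be stationary and 1-dependent. Suppose that for every real $x$,
$$k\Pr(\xi_1>b_k+x)\to e^{-x}\qquad\text{and}\qquad k\Pr\big(\min(\xi_1,\xi_2)>b_k+x\big)\to0.$$
Then the points $(i/k,\xi_i-b_k)$, $1\le i\le k$, converge in distribution to a Poisson process with intensity $dt\,e^{-x}dx$ on $[0,1]\times(-\infty,\infty]$.

The gaps determined by the ordered candidates $x_1<\dots<x_k$ are proportional to independent standard exponentials $E_0,\dots,E_k$ [6]. On a common scale, the share of $x_i$ for $1<i<k$ is $\xi_i=E_{i-1}+E_i$, and the two outermost shares are bounded in probability. For $z>0$,
$$\Pr(\xi_1>z)=(1+z)e^{-z},\qquad\Pr\big(\min(\xi_1,\xi_2)>z\big)=2e^{-z}-e^{-2z}.$$
So the theorem applies with $b_k=\log k+\log\log k$. The $m$ highest points of the limit have independent uniform first coordinates. Since $\max_i|x_i-i/k|\to0$ in probability, the claim follows. ∎

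### A.2 Two lemmas for Theorem 3

A cut compares candidates who may be far apart. To localize it, we use *threshold runoffs*. Given thresholds $(t_1,\dots,t_i)$, round $j$ keeps every remaining candidate whose share is at least $t_j$. We allow a threshold runoff on any interval, measuring shares by length, and it may leave no survivors.

**Lemma 2.** *Consider a threshold runoff with thresholds $(t_1,\dots,t_i)$.*

*(a) Whether $x$ survives depends only on the candidates and interval endpoints within distance $2(t_1+\dots+t_i)$ of $x$, through their positions relative to $x$.*

*(b) Attaching another interval, with its own candidates, at one end changes the number of survivors in the original interval by at most $i$.*

*Proof.* The voters of $x$ form an interval containing $x$. It has length at least $t$ exactly when its intersection with $[x-t,x+t]$ does. Candidates farther than $2t$ from $x$ do not affect this intersection. Induction gives (a).

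For (b), attach the new interval on the right. We claim that after $j$ rounds, the survivors in the original interval in the two runoffs have the form $P\cup D$ and $P\cup D'$, where $|D|,|D'|\le j$ and $P$ lies to the left of $D\cup D'$. This holds for $j=0$. Given the claim for $j$, every member of $P$ except the rightmost has the same share in both runoffs. Moving that one member into $D$ and $D'$ and applying the next threshold gives the claim for $j+1$. ∎

The second lemma supplies the ordering of the blocks. It uses two standard facts. The first is the bounded differences inequality [9]: if changing the $i$th of several independent variables changes $g$ by at most $a_i$, then
$$\Pr(|g-\mathbb Eg|\ge t)\le2\exp\Big(-2t^2\Big/\sum_i a_i^2\Big).$$
The second is the Birkhoff–von Neumann theorem, in the form that a nonnegative matrix with row and column sums at most 1 is a convex combination of partial matchings. Building paths from matchings between random layers is a familiar way to construct Hamilton cycles (see, e.g., [4]).

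**Lemma 3.** *Fix $0<\theta\le1/12$, and let $B$ be sufficiently large in terms of $\theta$. Let $V$ be a set of size $B$. Suppose we are given at most $\sqrt B$ functions $\phi$ from ordered pairs of distinct elements of $V$ to $[-1,1]$, and a set $\mathcal E$ of at most $\theta^2B^2/2$ such pairs. Write $\bar\phi=\frac1B\sum_{a\ne b}\phi(a,b)$. Call an ordering $\pi$ of $V$ balanced if, for each given $\phi$,*
$$\Big|\sum_{j=1}^{B-1}\phi(\pi_j,\pi_{j+1})-\bar\phi\Big|\le B^{0.95}.$$

*(a) At least half of all orderings are balanced.*

*(b) Some balanced ordering has $(\pi_j,\pi_{j+1})\notin\mathcal E$ for all $j>5\theta B$.*

*Proof.* Implicit constants may depend on $\theta$.

For a uniformly random ordering, the sum has mean $\bar\phi$. Two nonoverlapping consecutive pairs are distributed as independent uniform pairs conditioned to be disjoint, an event of probability $1-O(1/B)$. The corresponding terms thus have covariance $O(1/B)$, and the sum has variance $O(B)$. Chebyshev's inequality and a union bound give (a).

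For (b), add the constant function 1 to the list. Enlarge $\mathcal E$ to be symmetric, so that $|\mathcal E|\le\theta^2B^2$. Choose $H\subseteq V$ of size $\lceil\theta B\rceil$ containing every element with more than $\theta B$ neighbors in $\mathcal E$. Let $G_1$ consist of the pairs that lie in $\mathcal E$ or meet $H$, and let $G_0$ consist of the other pairs. Both are symmetric.

For $q\in\{0,1\}$, let $p_q(a)$ be the degree of $a$ in $G_q$ divided by $B-1$. Then $p_1(a)=1$ on $H$, and $\theta\le p_1(a)\le2\theta+O(1/B)$ elsewhere. In particular, every nonzero $p_q(a)$ is at least $\theta$.

*Weights.* Independently give each $a$ a *type* $q$ with probability $p_q(a)$, and a uniform *layer* in $\{1,\dots,\ell\}$, where $\ell=\lceil B^{0.2}\rceil$. If $(a,b)\in G_q$, both elements have type $q$, and the layer of $b$ immediately follows that of $a$, set
$$w(a,b)=\frac{\ell}{B\,p_q(a)\,p_q(b)}.$$
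Otherwise set $w(a,b)=0$. Every weight is $O(B^{-0.8})$, and $\mathbb E\,w(a,b)=(1-1/\ell)/B$ for every pair. Given the type and layer of $a$, its row sum and column sum each have mean at most 1.

We can choose the types and layers so that:

1. every row and column sum of $w$ is at most $1+B^{-0.1}$;
2. $\sum_{a\ne b}w(a,b)\phi(a,b)=\bar\phi+O(B^{0.9})$ for every listed $\phi$;
3. each layer has at most $2B/\ell$ elements, and at most $4\theta B$ elements have type 1.

Indeed, each of these $O(B)$ requirements fails with probability $\exp(-\Omega(B^{0.4}))$ by bounded differences. For the first, condition on the type and layer of the element indexing the row or column. For the second, one element affects the sum by $O(B^{0.2})$. For the third, the expected number of type 1 elements is at most $3\theta B+O(1)$.

*Paths.* Between each two consecutive layers, independently choose a random matching that contains $(a,b)$ with probability $w(a,b)/(1+B^{-0.1})$. The sum of $\phi$ over all chosen pairs has mean $\bar\phi+O(B^{0.9})$. Each matching contributes at most $2B/\ell$ in absolute value, so a deviation of $B^{0.92}$ has probability $\exp(-\Omega(B^{0.04}))$. Fix matchings for which every listed sum is $\bar\phi+O(B^{0.92})$.

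These matchings partition $V$ into directed paths, counting isolated elements as paths. All elements of a path have the same type, and paths of type 0 avoid $\mathcal E$. Taking $\phi=1$ shows that there are $O(B^{0.92})$ paths.

*Joining the paths.* Concatenate the paths, with those of type 1 first. Call the first $\lfloor5\theta B\rfloor$ elements the head and the rest the tail. Every tail element has type 0, so it has at most $\theta B$ neighbors in $\mathcal E$. Only $O(B^{0.92})$ consecutive pairs in the tail belong to $\mathcal E$, since each must join two paths.

For each such pair, take an unused element of the head that is $\mathcal E$-adjacent to neither member, and insert it between them. This is possible because at most $2\theta B+O(B^{0.92})$ choices are excluded. The enlarged tail now has no consecutive pair in $\mathcal E$. Each concatenation or move changes each sum by $O(1)$, so the final ordering is balanced. ∎

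### A.3 Proof of Theorem 3

Let $\theta=c/6$, and choose $\epsilon\le\theta^2/4$ with $1/\epsilon$ an integer. Set $J=256/\epsilon$ and $L=2^{J+5}/\epsilon$. Let $A$ be a sufficiently large integer depending only on $c$. If $k\le(AL)^r$, then all candidates are extremists with probability at least $(2c)^{(AL)^r}$, which suffices. Assume from now on that $k>(AL)^r$.

Write $X$ for the set of candidates and $S_i$ for the survivors of round $i$. A *$B$-shuffle* cuts $[0,1]$ into $B$ equal blocks and reorders them by translation. Every shuffle preserves the distribution of $X$. Almost surely, 1 and the candidate positions are linearly independent over $\mathbb Q$. In that case, no subset of any shuffle of $X$ has tied shares, and no candidate lies at an endpoint or midpoint of a block. We assume this throughout.

**Step 1: Choosing a round and a block size.** Let $\rho_i=\sum_{j=0}^i1/n_j$. Let $s$ be the largest index with $\rho_s<1/(A^rL^{r-s})$. The index 0 qualifies and $r$ does not, so $0\le s<r$. Put $Q=A^rL^{r-s-1}$ and $m=n_{s+1}$. Then $\rho_s<1/(LQ)$ and $\rho_{s+1}\ge1/Q$, so $m\le2Q$. Each of the numbers $B=2^jQ/\epsilon$ with $1\le j\le J$ therefore satisfies
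$$A^r\le B\le(AL)^r,\qquad m\le\epsilon B,\qquad\rho_s<\frac1{32B}.\tag{1}$$

Let $Y_B$ count the members of $S_s$ whose share in $S_s$ is at least $1/(16B)$. A candidate with share $v$ contributes at most $32v$ to $\sum_BY_B/B$, so this sum is at most 32. Hence one of the $J$ values of $B$ has $\mathbb EY_B\le\epsilon B/8$. Fix this $B$, and put $\lambda=1/(16B)$.

By Markov's inequality, $\Pr(Y_B>\epsilon B)\le1/8$. Call $X$ *good* if at most a quarter of its $B$-shuffles have $Y_B>\epsilon B$. Since shuffles preserve the distribution, $X$ is good with probability at least $1/2$.

We will show that every good $X$ has a shuffle that elects an extremist. A union bound over shuffles then gives
$$\Pr\big(W\notin[c,1-c]\big)\ge\frac1{2\,B!}\ge\exp\big(-(AL)^{2r}\big),$$
which proves the theorem.

Fix a good $X$. All averages below are over its $B!$ shuffles. Set
$$\Delta=2rB^{0.95},\qquad\Gamma=6^r(\Delta+1).$$
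Since $B\ge A^r$, we can choose $A$ so that Lemma 3 applies, $3r\le\sqrt B$, $1/B<\theta$, and $6r\Gamma\le\epsilon B$.

**Step 2: A reference threshold runoff.** We define thresholds $\tau_1,\dots,\tau_s$ that imitate the schedule on average. Given $\tau_1,\dots,\tau_{i-1}$, let $N_i(t)$ be the number of survivors of the thresholds $(\tau_1,\dots,\tau_{i-1},t)$ in a shuffle. Let $\bar N_i(t)$ be its average. This is a nonincreasing, left-continuous function of $t$. Its jumps are at most 1 because there are no ties, and $t\bar N_i(t)\le1$.

For $y>0$, let $t_i(y)$ be the largest $t\ge0$ with $\bar N_i(t)\ge y$, or 0 if there is none. Then $t_i(y)\le1/y$ and $\bar N_i(t_i(y))\le y+1$. For $1\le i\le s$, set
$$\tau_i^-=t_i(n_i+\Gamma),\qquad\tau_i=t_i(n_i),\qquad\tau_i^+=t_i(n_i-\Gamma).$$
These are defined because $n_i>32B>2\Gamma$ by (1). Inductively, $\bar N_i(0)\ge n_{i-1}$. Therefore
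$$n_i\le\bar N_i(\tau_i)\le n_i+1,\qquad\bar N_i(\tau_i^-)-\bar N_i(\tau_i^+)\le2\Gamma+1.\tag{2}$$
For round $s+1$, set $\tau_*=\min\{\lambda,\,t_{s+1}(m+\Gamma)\}$.

We have $\sum_{i=1}^s\tau_i^+\le2\rho_s<\lambda$. So for every threshold runoff used below, the distance in Lemma 2(a) is at most $4\lambda$, a quarter of a block.

We track the $3s+2$ counts
$$N_i(\tau_i^-),\ N_i(\tau_i),\ N_i(\tau_i^+)\quad(1\le i\le s),\qquad N_{s+1}(\tau_*),\qquad N_{s+1}(\lambda).$$
For any one of them, let $N[a]$ be its value on block $a$ alone, and let $N[ab]$ be its value on block $a$ followed by block $b$. By Lemma 2(a), joining two blocks affects only the two half-blocks at the junction. The count in a shuffle $\pi$ is therefore
$$\sum_aN[a]+2r\sum_{j=1}^{B-1}\phi(\pi_j,\pi_{j+1}),\qquad\text{where }\ \phi(a,b)=\frac{N[ab]-N[a]-N[b]}{2r}.$$
Lemma 2(b) gives $|\phi|\le1$. We use these functions in Lemma 3. In a balanced shuffle, every tracked count is within $\Delta$ of its average.

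**Step 3: Balanced shuffles have nearly the reference cutoffs.** Fix a balanced shuffle. Let $T_i$ be the survivors of $(\tau_1,\dots,\tau_i)$, and let $e_i=|S_i\,\triangle\,T_i|$, so $e_0=0$. Adding or deleting a candidate changes the shares of at most two others. Hence, for any $t$, the sets
$$\{x\in S_{i-1}:v(x,S_{i-1})\ge t\}\quad\text{and}\quad\{x\in T_{i-1}:v(x,T_{i-1})\ge t\}$$
differ in at most $3e_{i-1}$ elements.

Take $t=\tau_i$. The second set is $T_i$, so by (2) the first has size within $3e_{i-1}+\Delta+1$ of $n_i$. The first set also contains or is contained in $S_i$. Thus $e_i\le6e_{i-1}+\Delta+1$. It follows that $3e_i+\Delta+1\le6^i(\Delta+1)<\Gamma$ for $i\le s$. So for each tracked count $N_i(t)$,
$$\Big|\#\{x\in S_{i-1}:v(x,S_{i-1})\ge t\}-\bar N_i(t)\Big|<\Gamma-1.\tag{3}$$

For $i\le s$, (3) shows that fewer than $n_i$ members of $S_{i-1}$ have share at least $\tau_i^+$. At least $n_i$ have share at least $\tau_i^-$: this follows from (3) if $\tau_i^->0$, and is trivial otherwise. The $n_i$th largest share therefore lies in $[\tau_i^-,\tau_i^+]$. In the same way, at least $m$ members of $S_s$ have share at least $\tau_*$. We conclude that, in a balanced shuffle, all of $S_{s+1}$ survives some vector of thresholds in the box
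$$\mathcal T=[\tau_1^-,\tau_1^+]\times\dots\times[\tau_s^-,\tau_s^+]\times\{\tau_*\}.$$

Since $X$ is good, Lemma 3(a) provides a balanced shuffle with $Y_B\le\epsilon B$. Applying (3) to it gives $\bar N_{s+1}(\lambda)\le\epsilon B+\Gamma$. Together with $m\le\epsilon B$ and the definition of $\tau_*$, this yields
$$\bar N_{s+1}(\tau_*)\le\epsilon B+\Gamma+1.\tag{4}$$

**Step 4: Few pairs of blocks can hold a survivor.** When block $b$ directly follows block $a$, their *window* is the interval between their midpoints. Let $\mathcal E$ be the set of pairs $(a,b)$ whose window contains a survivor for some vector in $\mathcal T$. By Lemma 2(a), this property does not depend on the rest of the shuffle.

In an arbitrary shuffle, call a candidate $y$ *marginal* if, for some $i\le s$, we have $y\in T_{i-1}$ and $\tau_i^-\le v(y,T_{i-1})<\tau_i^+$. By (2), the average number of marginal candidates is at most $s(2\Gamma+1)$.

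Suppose no marginal candidate lies within $4\lambda$ of a candidate $x$, and take any vector in $\mathcal T$. We claim that its survivors after round $i\le s$ agree with $T_i$ within distance $4\lambda-2\sum_{j\le i}\tau_j^+$ of $x$. Given agreement after round $i-1$, Lemma 2(a) lets us test candidates in this range using their shares in $T_{i-1}$. Since they are not marginal, all thresholds in $[\tau_i^-,\tau_i^+]$ give the same result. This proves the claim by induction. After round $s$ the radius is still at least $2\lambda$, so $x$ has the same fate as under $(\tau_1,\dots,\tau_s,\tau_*)$.

Consequently, the window of any consecutive pair in $\mathcal E$ either contains a survivor of $(\tau_1,\dots,\tau_s,\tau_*)$ or lies within a quarter of a block of a marginal candidate. Each marginal candidate accounts for at most two windows. The average number of consecutive pairs in $\mathcal E$ is $|\mathcal E|/B$, so (4) gives
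$$\frac{|\mathcal E|}{B}\le\epsilon B+\Gamma+1+2s(2\Gamma+1)\le\epsilon B+6r\Gamma\le\frac{\theta^2B}2.$$

**Step 5: The shuffle.** By Lemma 3(b), some balanced shuffle has no consecutive pair in $\mathcal E$ beyond position $5\theta B$. By Step 3, each member of $S_{s+1}$ lies in the window of a pair in $\mathcal E$ or in one of the two outermost half-blocks. Therefore
$$S_{s+1}\subseteq\Big[0,\;5\theta+\frac1{2B}\Big]\cup\Big[1-\frac1{2B},\;1\Big].$$
This set is disjoint from $[c,1-c]$. The winner belongs to $S_{s+1}$, so it is an extremist. ∎

### A.4 Proof of Theorem 5

For the upper bound, let $\kappa=\max_Zf/\min_Zf$. Suppose a cut $n\to m$ eliminates all the moderates, and let $M$ be their largest share. All but at most two survivors draw their votes entirely from outside $Z$, so $(m-2)M\le p$.

If any voters in $Z$ support a left extremist, they form an interval no longer than the part of $Z$ supporting the leftmost moderate. Their mass is thus at most $\kappa M$. The same holds on the right, so $1-p\le(n-m+2\kappa)M$. Combining the two inequalities gives $m\le pn+2\kappa+2$.

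Every cut $n\to\lfloor pn+2\kappa\rfloor+3$ is therefore safe. Such cuts reduce the field to a bounded size in $\log k/\log(1/p)+O(1)$ rounds. We then remove candidates one at a time, which is safe because $Z$ is a zone of IRV.

For the lower bound, fix $0<\epsilon<p/2$. Choose a continuous $\psi:[0,1]\to[1-\epsilon,1]$ that equals 1 exactly on $Z$, and let $I=\int f\psi\le1$. Place $n$ candidates at the $i/(n+1)$ quantiles of the density $f\psi/I$. By continuity and positivity, a candidate at $x$ has share
$$(1+o(1))\,\frac{I}{n\,\psi(x)},$$
uniformly on compact subsets of $(0,1)$.

Take two closed intervals in $(0,1)\setminus Z$ with total voter mass at least $p-\epsilon$. For large $n$, they contain at least $(p-2\epsilon)n$ candidates. Each of these beats every moderate, since $\psi$ is bounded away from 1 on the two intervals. This is a squeeze for every cut $n\to m$ with $m\le(p-2\epsilon)n$.

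By Lemma 1, a schedule with zone $Z$ must keep more than a $p-2\epsilon$ fraction of the field in every round with sufficiently many candidates. It therefore has at least $\log k/\log(1/(p-2\epsilon))-O(1)$ rounds. Letting $\epsilon\to0$ completes the proof. ∎
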